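# On the best possible accuracy of Monte Carlo methods for pricing Bermudan options in case of perturbed paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bermudan option with maturity $T$ has to be priced from independent paths whose maximal deviation from paths of the true Markov model has root mean square at most $\epsilon$. The states lie in the unit cube, and payoffs and continuation values are bounded and Lipschitz continuous with a fixed constant. We determine, up to factors independent of $T$ and $\epsilon$, the minimax error which remains when the number of paths tends to infinity. It is $\sqrt\epsilon$ for arbitrary perturbations, $\min\{\sqrt T\epsilon,\sqrt\epsilon\}$ under the conditional independence condition of Fromkorth and Kohler, and $\min\{\sqrt T\epsilon,\epsilon^{2/3}\}$ for non-anticipating perturbations. In the last two cases their least squares estimate, with suitable spline spaces, has worst case error of order $\min\{\sqrt T\epsilon,1\}$. So it is optimal for few exercise dates and breaks down when $T$ is of order $\epsilon^{-2}$. An estimate based on random exercise thresholds attains the rates which are free of $T$.

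*AMS classification:* Primary 60G40, 62C20; secondary 65C05, 91G60.

*Key words and phrases:* Bermudan options, errors in variables, least squares estimates, minimax lower bounds, randomized stopping, Wasserstein distance.

## 1 Introduction

This article is concerned with the valuation of an option which may be exercised at any of the dates $0,1,\ldots,T$. Let $X_0=x_0,X_1,\ldots,X_T$ be a Markov process describing the market, and let $f_t\ge0$ be the discounted payoff at date $t$. The price is
$$V_0=\sup_\tau \mathbf E\{f_\tau(X_\tau)\},$$
where $\tau$ ranges over the stopping times of $X$. In terms of the continuation values
$$q_T=0,\qquad q_t(x)=\mathbf E\{\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}\,|\,X_t=x\}\tag{1}$$
it equals $\max\{f_0(x_0),q_0(x_0)\}$.

Regression based Monte Carlo methods estimate the functions (1) from simulated paths (cf., e.g., Tsitsiklis and Van Roy (1999), Longstaff and Schwartz (2001) and Egloff (2005)). Fromkorth and Kohler (2011, 2012) take into account that these paths come from a process $\bar X$ which is only close to $X$. Theorem 4 of their 2012 paper shows, for fixed $T$, the consistency of a least squares estimate over functions with Lipschitz constant $\gamma_n$. It has two assumptions on $\bar X$: the error of the paths times $\gamma_n$ tends to zero, and $X_{t+1}$ is conditionally independent of $\bar X_t$ given $X_t$. The error bound in its proof is multiplied by a constant at each date, and no lower bound is given.

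Related bounds are known from adapted optimal transport. The price is Lipschitz continuous under couplings which are non-anticipating in both directions (cf. Section 7 in Backhoff-Veraguas et al. (2020)). A single direction gives a one-sided bound (cf. Acciaio, Eckstein and Hou (2024)). For Lipschitz continuous transition kernels, Blanchet et al. (2024) bound the adapted Wasserstein distance by a multiple of the square root of the ordinary one. Acciaio, Hou and Pammer (2025) obtain larger exponents for smooth densities. In the last two articles the constants depend on $T$.

We ask how much of the error caused by $\bar X$ is unavoidable, and how much is due to the regression. For the Lipschitz models of Section 2, with paths of accuracy $\epsilon$ and sample size tending to infinity, we obtain the following exact orders of the worst case error.

| perturbation | best estimate | least squares estimate |
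|---|---|---|
| (A) arbitrary | $\sqrt\epsilon$ | not considered |
| (B) as in Fromkorth and Kohler | $\min\{\sqrt T\epsilon,\sqrt\epsilon\}$ | $\min\{\sqrt T\epsilon,1\}$ |
| (C) non-anticipating | $\min\{\sqrt T\epsilon,\epsilon^{2/3}\}$ | $\min\{\sqrt T\epsilon,1\}$ |

Thus the conditional independence condition gains a square root for fixed $T$, but only a constant factor once $T\ge1/\epsilon$. Its version for the whole past, (C), remains useful for all $T$. For fixed $T$ the exponent $1/2$ in (A) is that of Blanchet et al. (2024). To our knowledge its uniformity in $T$ and the rates in (B) and (C) are new.

Section 2 introduces the models and two estimates. The main results are stated in Section 3, and Section 4 gives an explicit example on which least squares fails. Section 5 contains the proofs.

## 2 Definition of the estimates

Let $d\ge1$, $T\ge2$, $L\ge2$ and $0<\epsilon\le1$. Write $\mathcal L(L)$ for the set of functions $[0,1]^d\to[0,1]$ with Lipschitz constant at most $L$. The payoffs $f_0,\ldots,f_T\in\mathcal L(L)$ are known.

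A *model* is a pair $(X,\bar X)$ of $[0,1]^d$-valued processes, both starting at $x_0$, such that $X$ is Markov, its continuation values have versions in $\mathcal L(L)$, and
$$\mathbf E\Big\{\max_{t\le T}\|X_t-\bar X_t\|^2\Big\}\le\epsilon^2 .\tag{2}$$
We distinguish three classes of models.

- **(A)** No further condition is imposed.
- **(B)** For all $t<T$, $X_{t+1}$ and $\bar X_t$ are independent given $X_t$.
- **(C)** For all $t<T$, $X_{t+1}$ and $(X_s,\bar X_s)_{s\le t}$ are independent given $X_t$.

For independent paths, (B) is condition (18) in Fromkorth and Kohler (2012). The stronger condition (C) holds whenever $\bar X_t$ is computed from $X_0,\ldots,X_t$ and independent noise. This covers rounding, observation errors and the omission of a risk factor.

An *estimate* is a measurable function of $n$ independent copies $\bar X_{\cdot,1},\ldots,\bar X_{\cdot,n}$ of $\bar X$. It may use the payoffs, $L$, $\epsilon$ and the class.

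**The least squares estimate.** Let $\mathcal F_n$ be a convex compact subset of a $D_n$-dimensional space of continuous functions on $[0,1]^d$. Assume that its elements are bounded in absolute value by $\beta_n\ge1$. Put $\hat q_{n,T}=0$, and let $\hat q_{n,t}$ be a measurably chosen minimizer over $g\in\mathcal F_n$ of
$$\sum_{i=1}^n\big|g(\bar X_{t,i})-\max\{f_{t+1}(\bar X_{t+1,i}),\hat q_{n,t+1}(\bar X_{t+1,i})\}\big|^2 .$$
The estimate of Fromkorth and Kohler is $\hat V_{0,n}=\max\{f_0(x_0),\hat q_{n,0}(x_0)\}$. We will use the conditions
$$a_n:=\sup_{h\in\mathcal L(L)}\inf_{g\in\mathcal F_n}\|g-h\|_\infty\to0,\qquad \frac{\beta_n^4D_n}{n}\to0 .\tag{3}$$
They hold for their spline spaces on $[-1,2]^d$ of fixed degree at least one if $\beta_n=1$, $\gamma_n\ge6\sqrt dL$, $K_n\to\infty$ and $K_n^d/n\to0$. To see this, take as coefficients the values at the knots of a $2L$-Lipschitz, $[0,1]$-valued extension of $h$ which vanishes outside $[-\frac12,\frac32]^d$.

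**The threshold estimate.** Fix $\delta\in(0,1]$ and $J\in\mathbb N$ with $2^{-J}\le\delta$. Let $\zeta_1,\ldots,\zeta_J$ be independent, with $\zeta_j$ uniform on $[-(2/3)^j\delta,(2/3)^j\delta]$. For $r\in\{-1,1\}^J$ set
$$y(r)=\frac12+\sum_{j=1}^J2^{-j-1}r_j,\qquad \theta(r)=5\delta+\sum_{j=1}^J\zeta_jr_j\in[3\delta,7\delta].$$
The $y(r)$ form a grid of payoff levels, and each level has its own random threshold. Let $g=(g_0,\ldots,g_T)$ with $g_t\in\mathcal L(2L)$ and $g_T=0$. One should think of $g_t$ as a guess for $(q_t-f_t)^+$. For a path $x$ define, with $\min\emptyset=\infty$,
$$\tau_r(x)=\min\{t:\ g_t(x_t)+|f_t(x_t)-y(r)|\le\theta(r)\}.$$
Let $r^*(x)$ minimize $(\tau_r(x),y(r))$ lexicographically, and put
$$\tau(x)=\min_r\tau_r(x),\qquad \Phi_g(x)=\mathbf E_\zeta\{y(r^*(x))\}.$$
Every point of $[0,1]$ is within $\delta$ of some $y(r)$. Hence, with $\tau=\tau(x)$,
$$\tau\le\min\{t:g_t(x_t)\le2\delta\}\le T,\qquad g_\tau(x_\tau)+|f_\tau(x_\tau)-y(r^*(x))|\le7\delta .\tag{4}$$

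By Kolmogorov and Tikhomirov (1961), $\mathcal L(2L)$ contains a $\delta$-net in the supremum norm whose cardinality has logarithm at most $c_d(L/\delta)^d$. Here and below $c_d$ denotes constants depending only on $d$. Let $\mathcal N$ be the set of all $g$ with $g_0,\ldots,g_{T-1}$ in this net, and define
$$\tilde V_{0,n}=\max_{g\in\mathcal N}\frac1n\sum_{i=1}^n\Phi_g(\bar X_{\cdot,i}).$$
Maximization over randomized stopping rules is an established technique (cf. Bayer et al. (2021)). What is specific here is the dependence of the threshold on the binary digits of the payoff. It makes $\Phi_g$ Lipschitz continuous uniformly in $T$.

## 3 Main results

Set
$$\rho_A=\sqrt\epsilon,\qquad \rho_B=\min\{\sqrt T\epsilon,\sqrt\epsilon\},\qquad \rho_C=\min\{\sqrt T\epsilon,\epsilon^{2/3}\}.$$

### 3.1 Lower bounds for all estimates

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $f_t(x)=x^{(1)}$ be the first coordinate for all $t$, and let $\star\in\{A,B,C\}$. For every $n$ and every estimate $V_n$ there is a model in class $(\star)$ with*
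$$\mathbf E|V_n-V_0|\ge c_1\rho_\star .$$

### 3.2 The threshold estimate

**Theorem 2.** *Put $s_n=c_d\sqrt{T(L/\delta)^d/n}$. Every model satisfies*
$$\mathbf E|\tilde V_{0,n}-V_0|\le8\delta+\frac{5L\epsilon}{\delta}+s_n ,$$
*and every model in class (C) satisfies*
$$\mathbf E|\tilde V_{0,n}-V_0|\le8\delta+L\epsilon+\frac{4L^2\epsilon^2}{\delta^2}+s_n .$$

The proof also gives a stability bound which depends on neither $T$ nor $d$.

**Corollary 1.** *Let $X$ and $X'$ be $[0,1]^d$-valued Markov processes with fixed starting points, coupled in any way. If the common payoffs and the continuation values of both processes lie in $\mathcal L(L)$, then their prices satisfy*
$$|V_0-V_0'|\le18\Big(L\,\mathbf E\max_t\|X_t-X_t'\|\Big)^{1/2}.$$

### 3.3 The least squares estimate

**Theorem 3.** *There is an absolute constant $c_2$ such that every model in class (B) satisfies*
$$\mathbf E|\hat V_{0,n}-V_0|^2\le T\Big(3L^2\epsilon^2+2a_n^2+c_2\beta_n^2\sqrt{D_n/n}\Big).$$

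The Lipschitz constant $\gamma_n$ of the functions in $\mathcal F_n$ does not occur in this bound. Together, the three theorems determine the minimax error.

**Corollary 2.** *Let $R_\star=\lim_{n\to\infty}\sup_f\inf_{V_n}\sup\mathbf E|V_n-V_0|$, where the first supremum is over the payoffs in $\mathcal L(L)$ and the last one over class $(\star)$. Then*
$$c_1\rho_\star\le R_\star\le13L\rho_\star\qquad(\star\in\{A,B,C\}).$$

**Remark 1.** Theorem 3 only needs $\mathbf E\|X_t-\bar X_t\|^2\le\epsilon^2$ for each single $t$, which is the criterion used by Fromkorth and Kohler. Under this weaker condition no estimate beats the order $a=\min\{\sqrt T\epsilon,1\}$, even under (C). Indeed, take $d=1$, $f_t(x)=x$ and $\bar X\equiv0$. Let either $X\equiv0$, or let $X_1,\ldots,X_T$ be independent, equal to $a$ with probability $1/T$ and to $0$ otherwise. The two prices differ by at least $a/2$.

**Remark 2.** The lower bounds concern the general classes, not the three parametric families of Fromkorth and Kohler (2012). For two Black-Scholes models with common innovations, for instance, (C) holds in both directions, and the prices differ by at most $L\epsilon$. We do not claim that the terms depending on $n$ are optimal. The threshold estimate needs $\epsilon$ for the choice of $\delta$, and it is not meant as a practical algorithm.

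## 4 Application to paths with observation noise

Let $f_t(x)=x^{(1)}$, let all other coordinates be zero, and put
$$m=\max\big\{1,\lfloor\sqrt{(T-1)/8}\rfloor\big\},\qquad h=\min\{\epsilon,1/(2m)\}.$$
Let $X_0=\bar X_0=0$, and let $X_1=\cdots=X_T$ be uniformly distributed on $\{h,3h,\ldots,(2m-1)h\}$. We observe $\bar X_t=X_t+h\xi_t$ for $t\ge1$, where the $\xi_t$ are independent symmetric signs, independent of $X$. This model belongs to class (C), and $V_0=mh$.

**Theorem 4.** *In this model there is a number*
$$V_0'\ge V_0+\tfrac1{16}\min\{\sqrt T\epsilon,1\}$$
*such that $\hat V_{0,n}\to V_0'$ in $L_2$ for every sequence $(\mathcal F_n)$ satisfying (3).*

Theorems 3 and 4 give the last column of the table for all spaces satisfying (3) with $\beta_n=1$. As $\epsilon\to0$, least squares therefore has the optimal order in class (B) exactly when $T=O(\epsilon^{-1})$. In class (C) it has the optimal order exactly when $T=O(\epsilon^{-2/3})$.

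For $T=8m^2+1$ and $\epsilon=1/(2m)$ the true price is $1/2$, while the limit of $\hat V_{0,n}$ is at least $3/4$, however large $m$ is. The threshold estimate with $\delta=\epsilon^{2/3}$ has limiting error $O(m^{-2/3})$ in the same model.

## 5 Proofs

### 5.1 Two auxiliary lemmas

The first lemma removes a dependence of strength $\mu$ by a displacement of size $\mu$.

**Lemma 1.** *Let $\psi:[-1,1]\to[-1,1]$ be measurable with integral zero, and let $0\le\mu\le1$. Let $U$ be uniform on $[-1,1]$, and let $\mathbf P\{\xi=\pm1|U\}=(1\pm\mu\psi(U))/2$. Then $\xi$ is a symmetric sign, and*
$$U'=U+\mu\xi\int_{-1}^U\psi(u)\,du$$
*is uniform on $[-1,1]$, is independent of $\xi$, and satisfies $|U'-U|\le\mu$.*

**Proof.** Given $\xi$, the variable $U$ has density $(1+\mu\xi\psi)/2$, and $(U'+1)/2$ is the corresponding distribution function evaluated at $U$. Moreover $|\int_{-1}^u\psi|\le\min\{1+u,1-u\}\le1$. □

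The next proof shifts the noise as in the analysis of the sparse vector technique (cf. Section 3.6 in Dwork and Roth (2014)). We apply such a shift to each binary digit separately.

**Lemma 2.** *For all $g$ as in Section 2 and all paths $x,x'$,*
$$|\Phi_g(x)-\Phi_g(x')|\le\frac{5L}{\delta}\max_t\|x_t-x_t'\|.$$

**Proof.** Put $b=3L\max_t\|x_t-x'_t\|$. For all $t$ and $r$, the values of $g_t+|f_t-y(r)|$ at $x_t$ and $x_t'$ differ by at most $b$. The definitions of $\tau_r$ and $r^*$ make sense for every $\zeta\in\mathbb R^J$.

Fix $j$, and obtain $\zeta'$ from $\zeta$ by adding $b$ to $\zeta_j$. This changes $\theta(r)$ by $br_j$. Hence
$$\tau_r(x',\zeta')\le\tau_r(x,\zeta)\ \text{ if }r_j=1,\qquad \tau_r(x',\zeta')\ge\tau_r(x,\zeta)\ \text{ if }r_j=-1 .$$
Consequently $r_j^*(x,\zeta)=1$ implies $r_j^*(x',\zeta')=1$. The total variation distance between $\zeta$ and $\zeta'$ is at most $(3/2)^jb/(2\delta)$. By symmetry in $x$ and $x'$,
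$$|\mathbf P\{r_j^*(x)=1\}-\mathbf P\{r_j^*(x')=1\}|\le(3/2)^j\,b/(2\delta).$$
Multiplying by $2^{-j}$ and summing over $j$ gives $|\Phi_g(x)-\Phi_g(x')|\le3b/(2\delta)$. □

### 5.2 A general error bound

We use the following consequence of the entropy integral bound (cf. Theorem 2.14.1 in van der Vaart and Wellner (1996)). Suppose that a class of continuous functions is bounded by $b$, and that for $0<u\le1$ it can be covered by $(9/u)^k$ balls of radius $ub$ in the supremum norm. Then the expected maximal difference between sample means and expectations is at most $cb\sqrt{k/n}$, where $c$ is absolute.

**Lemma 3.** *Let $X,\bar X$ be $[0,1]^d$-valued processes starting at $x_0$, not necessarily Markov. Assume $\mathbf E\|X_t-\bar X_t\|^2\le\epsilon_0^2$ for all $t$ and some $\epsilon_0\ge0$. Let $q_0,\ldots,q_{T-1}\in\mathcal L(L)$ and $q_T=0$ satisfy*
$$\mathbf E\{Y_t-q_t(X_t)\,|\,\bar X_t\}=0\quad(t<T),\qquad\text{where } Y_t=\max\{f_{t+1}(X_{t+1}),q_{t+1}(X_{t+1})\}.\tag{5}$$
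*Then*
$$\mathbf E|\hat q_{n,0}(x_0)-q_0(x_0)|^2\le T\Big(3L^2\epsilon_0^2+2a_n^2+c_2\beta_n^2\sqrt{D_n/n}\Big).$$

**Proof.** As in Egloff (2005) we exploit the convexity of $\mathcal F_n$. Take $(X,\bar X)$ independent of the data, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L_2$ conditionally on the data. Choose $g_t\in\mathcal F_n$ with $\|g_t-q_t\|_\infty\le a_n$, and put
$$N_t=\hat q_{n,t}(\bar X_t)-q_t(X_t),\qquad e_t=g_t(\bar X_t)-q_t(X_t),$$
$$G_t=\max\{f_{t+1}(\bar X_{t+1}),\hat q_{n,t+1}(\bar X_{t+1})\}-Y_t .$$
Consider the functions
$$\big(\max\{f_{t+1}(\bar x_{t+1}),g'(\bar x_{t+1})\}-g(\bar x_t)\big)\big(g_t(\bar x_t)-g(\bar x_t)\big)\qquad(g\in\mathcal F_n,\ g'\in\mathcal F_n\cup\{0\}).$$
Let $\Gamma_t$ be the maximal absolute difference between their sample means and their expectations. They are bounded by $4\beta_n^2$. They change by at most $6u\beta_n^2$ if $g$ and $g'$ change by at most $u\beta_n$. Since $\mathcal F_n$ has a $u\beta_n$-net of size $(3/u)^{D_n}$, the bound quoted above applies with $k=2D_n$. It gives $2\mathbf E\Gamma_t\le c_2\beta_n^2\sqrt{D_n/n}$.

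For $g=\hat q_{n,t}$ and $g'=\hat q_{n,t+1}$ the sample mean is at most zero, by the first order condition for a minimum over a convex set. Thus
$$\langle G_t-N_t+Y_t-q_t(X_t),\,e_t-N_t\rangle\le\Gamma_t .$$
As $e_t-N_t$ is a function of $\bar X_t$, (5) allows us to delete $Y_t-q_t(X_t)$. Now
$$2\langle G_t-N_t,e_t-N_t\rangle=\|N_t\|_2^2+\|N_t-G_t-e_t\|_2^2-\|G_t\|_2^2-\|e_t\|_2^2,$$
so that
$$\|N_t\|_2^2\le\|G_t\|_2^2+\|e_t\|_2^2+2\Gamma_t .$$
Furthermore $|G_t|\le\max\{|N_{t+1}|,L\|X_{t+1}-\bar X_{t+1}\|\}$ and $\|e_t\|_2\le a_n+L\epsilon_0$. Therefore
$$\|N_t\|_2^2\le\|N_{t+1}\|_2^2+3L^2\epsilon_0^2+2a_n^2+2\Gamma_t .$$
Sum over $t$, use $N_T=0$, and take expectations. □

### 5.3 Proof of Theorem 1

In each class we construct two models with the same law of $\bar X$ whose prices differ by a multiple of $\rho_\star$. By the triangle inequality, every estimate has expected error at least half of this difference in one of them.

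All processes start at $0$, and only their first coordinate is nonzero. Then $q_0$ is constant and equals $V_0$. It suffices to check that each $q_t$ is $2$-Lipschitz on the set of possible states, since it then extends to an element of $\mathcal L(2)$.

**Class (A).** We use a Lipschitz version of the standard two-period example of adapted transport (cf. Example 3 in Blanchet et al. (2024)). Apply Lemma 1 with $\psi(u)=u$ and $\mu=\sqrt\epsilon$, and put
$$X_1=\frac{1+\mu U}2,\qquad X_1'=\frac{1+\mu U'}2,\qquad X_t=X_t'=\frac{1+\xi}2\quad(t\ge2).$$
From date 1 on, $X$ is a martingale, so $q_t(x)=x$ for $1\le t<T$ and $V_0=1/2$. For $X'$ we have $q_1'=1/2$, and $q'_t(x)=x$ for $2\le t<T$. So $V_0'=1/2+\mu/8$. As $|X_1-X_1'|\le\epsilon/2$, we can take $\bar X=X$ in both models.

**Class (C).** Here a rare bad state is hidden from the observer. Put
$$m=\lfloor\min\{\sqrt{T-1},\epsilon^{-1/3}\}\rfloor,\qquad \sigma=\frac1{4m},\qquad b=\frac{m\epsilon}{16}\le\sigma^2 .$$
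Let $S_0=0$. Let $S_1,\ldots,S_T$ be a symmetric random walk with steps $\pm\sigma$, started at $1/2$ and absorbed at $1/4$ and $3/4$. In both models $\bar X=S$. The first model is $X=S$, with price $1/2$.

For the second model put $h(s)=\sigma^2-b(s-1/2)$, which lies in $[\frac34\sigma^2,\frac54\sigma^2]$ on the range of the walk. Let $\chi\in\{0,1\}$ satisfy $\mathbf P\{\chi=1|S\}=h(S_T)$, and define
$$X_t=S_t+2b\chi\qquad(t\ge1).$$
Since $2b\le\sigma/2$, distinct states are at least $2b$ apart, and $X_t$ determines $(S_t,\chi)$.

As $h$ is affine, $\mathbf P\{\chi=1|S_1,\ldots,S_t\}=h(S_t)$. Given $\chi=1$ or $\chi=0$, the walk is therefore the Doob transform of $S$ by $h$ or by $1-h$. So $X$ is Markov. Condition (C) holds because $\bar X_t$ is a function of $X_t$. Condition (2) holds because $4b^2\mathbf P\{\chi=1\}=4b^2\sigma^2\le\epsilon^2$.

Let $1\le t<T$. On $\{\chi=1\}$ the drift before absorption is $-b\sigma^2/h(S_t)$. Immediate exercise is optimal there, and
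$$q_t(X_t)-X_t\in[-4b/3,\,0].$$
On $\{\chi=0\}$ the drift is nonnegative. Waiting until $T$ is optimal there, and
$$q_t(X_t)-X_t=\frac{b\,\mathbf{Var}\{S_T|S_t\}}{1-h(S_t)}\in[0,\,2b/3].$$
So $q_t(x)-x$ varies by at most $2b$, which is at most the distance of any two states. Hence $q_t$ is $2$-Lipschitz. The price is
$$\mathbf E\{\chi X_1\}+\mathbf E\{(1-\chi)S_T\}=\tfrac12+2b\sigma^2+b\,\mathbf{Var}\{S_T\}.$$
If $p$ is the probability of absorption by date $T$, then
$$\mathbf{Var}\{S_T\}\ge\max\{p/16,\ (1-p)m^2\sigma^2\}\ge1/32 .$$
The two prices thus differ by at least $m\epsilon/512$, and $m\epsilon\ge\rho_C/3$.

**Class (B).** If $T\le4$ or $\epsilon>1/4$, then $\rho_B\le2\epsilon\le2\rho_C$, and the previous case applies. Otherwise put
$$m=\lfloor\min\{\sqrt{T-1},\epsilon^{-1/2}\}\rfloor\ge2,\qquad k=m^2,\qquad \delta=\frac{m\epsilon}{256}\le\frac1{256m},$$
$$\alpha=\frac{\pi}{4m},\qquad w=\tan\alpha\in\Big[\frac\pi{4m},\frac1m\Big].$$
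In one model the holder has a weak signal about each of $k$ future coin tosses. In the other model the signals are useless. The observed state omits the signal about the next toss, and this will ensure (B) in both models.

*Step 1: the signals.* Divide $[-1,1]$ into $M\ge2/\delta$ equal intervals, and let $\psi(u)$ be the midpoint of the interval containing $u$. In Lemma 1 take $\mu\le\delta$ and put $Z=\psi(U)$, $Z'=\psi(U')$. Both are uniform on the midpoints, with mean zero and second moment in $[1/4,1/3]$. Moreover $|Z-Z'|\le2\delta$, $\mathbf E\{\xi|Z\}=\mu Z$, and $Z'$ is independent of $\xi$.

On the complex disc $|p-1|\le\delta$ define $H(p)=p\,(\delta-|p-1|)$. There $|H|\le\delta$, and $H$ is $2$-Lipschitz.

We construct $(\xi_t,Z_t,Z_t')$ backwards in time. Write $\mathcal H_t=\sigma(\xi_s,Z_s,Z_s':t\le s\le k)$ and start with $\Pi_{k+1}=\Pi'_{k+1}=1$. Given $\mathcal H_{t+1}$, draw $(\xi_t,Z_t,Z'_t)$ as above with $\mu=\mu_t:=\delta-|\Pi_{t+1}-1|$, and set
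$$\Pi_t=\Pi_{t+1}+iwH(\Pi_{t+1})Z_t,\qquad \Pi_t'=\Pi'_{t+1}+iwH(\Pi'_{t+1})Z'_t .$$
Both sequences stay in the disc, since $w|H(p)|\le\delta-|p-1|$. Note that $\Pi_t=\prod_{s=t}^k(1+iw\mu_sZ_s)$. From now on $Z$ and $Z'$ denote the vectors of all signals. The construction has two properties.

(i) The pair $(\xi_t,Z_t')$ is independent of $\mathcal H_{t+1}$ and has independent components. Hence $\xi_1,Z'_1,\ldots,\xi_t,Z'_t,\mathcal H_{t+1}$ are independent for every $t$.

(ii) The probability function of $(Z,\xi)$ is $\prod_t(1+\xi_t\mu_tZ_t)/(2M)$, where $\mu_t$ depends only on $Z_{t+1},\ldots,Z_k$. Hence the $Z_t$ are independent and uniform, and given $Z$ the $\xi_t$ are independent with means $\mu_tZ_t$.

In particular $\Pi$ and $\Pi'$ have the same law.

*Step 2: two estimates.* Both $\Pi$ and $\Pi'$ are martingales in reversed time with respect to $(\mathcal H_t)$. We have
$$|H(\Pi_{t+1})Z_t-H(\Pi'_{t+1})Z'_t|\le2|\Pi_{t+1}-\Pi'_{t+1}|+2\delta^2 .$$
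So $b_t=\mathbf E|\Pi_t-\Pi_t'|^2$ satisfies $b_t\le b_{t+1}+8(b_{t+1}+\delta^4)/k$, and therefore $b_1\le e^8\delta^4$. Doob's inequality gives
$$\Big(\mathbf E\max_t|\Pi_t-\Pi'_t|^2\Big)^{1/2}\le2e^4\delta^2\le\frac\delta{2m}.\tag{6}$$

Next, $\mathbf E|\Pi_t-1|^2\le kw^2\delta^2/3\le\delta^2/3$, whence $\mathbf E\mu_t\ge2\delta/5$. Also $\operatorname{Re}H(\Pi_{t+1})\ge\mu_t/2$. The centered variable $N=\operatorname{Im}\Pi_1$ thus satisfies
$$\mathbf EN^2\ge\frac{w^2}4\sum_{t=1}^k\mathbf E\{(\operatorname{Re}H(\Pi_{t+1}))^2\}\ge\frac{\pi^2}{64}\cdot\frac{\delta^2}{25}\ge\frac{\delta^2}{200}.$$
As $|N|\le\delta$, we conclude
$$\mathbf EN^+=\tfrac12\mathbf E|N|\ge\delta/400 .\tag{7}$$

*Step 3: the processes.* Put
$$S_t=\xi_1+\cdots+\xi_{t-1},\qquad Y=\sin(\alpha S_{k+1}),\qquad R_t=(\cos\alpha)^{k+1-t}e^{i\alpha S_t},$$
$$\mathcal G_t=\sigma(Z,\xi_1,\ldots,\xi_{t-1}),\qquad \mathcal G'_t=\sigma(Z',\xi_1,\ldots,\xi_{t-1}).$$
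Since $e^{i\alpha\xi_s}=\cos\alpha\,(1+iw\xi_s)$, (ii) and (i) give
$$\mathbf E\{Y|\mathcal G_t\}=\operatorname{Im}(R_t\Pi_t),\qquad \mathbf E\{Y|\mathcal G'_t\}=\operatorname{Im}R_t .\tag{8}$$
Let $j_t\in\{1,\ldots,8m\}$ be congruent to $S_t$ modulo $8m$. It determines $R_t$. Put $\ell_1=1/2$ and $\ell_t=j_t/(64m)$ for $2\le t\le k$, and let
$$\Lambda_t(p)=\ell_t+\operatorname{Im}(R_t(p-1)).$$
With $\kappa=1/128$ define
$$X_t=\Lambda_t(\Pi_t)+\eta_t,\qquad X'_t=\Lambda_t(\Pi'_t)+\eta'_t,\qquad \bar X_t=\Lambda_t(\Pi_{t+1})\qquad(1\le t\le k),$$
$$X_t=X'_t=\bar X_t=1/2+\kappa Y\qquad(k<t\le T).$$

The terms $\eta_t,\eta'_t\in[0,\eta]$ only serve to make the states Markovian. The variable $\eta_t$ is $\mathcal G_t$-measurable and takes distinct values on the finitely many atoms of $\mathcal G_t$, and $\eta_t'$ does the same for $\mathcal G'_t$. We choose $0<\eta\le\min\{\delta/(2m),\kappa\delta/1200\}$ so small that, for all $t\le k$, distinct values of $\Lambda_t(\Pi_t)$ differ by more than $2\eta$. The variable $\Lambda_t(\Pi'_t)$ takes the same set of values.

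Then $\sigma(X_t)=\mathcal G_t$ and $\sigma(X_t')=\mathcal G_t'$ for $1\le t\le k$, and the paths are constant from date $k+1$ on. So $X$ and $X'$ are Markov. All states lie in $[0,1]$, and in $[0,1/4]$ for $2\le t\le k$.

*Step 4: both pairs are models in class (B).* We have $|\Pi_t-\Pi_{t+1}|\le\delta/m$. Together with (6), this shows that the maximal deviations of $X$ and $X'$ from $\bar X$ have root mean square at most $2\delta/m\le\epsilon$.

The variable $\bar X_t$ is a function of $X_t$, so $(X,\bar X)$ satisfies (B). Now let $1\le t\le k$. Then $X'_{t+1}$ is a function of $(X'_t,\xi_t)$. The pair $(X_t',\bar X_t)$ is measurable with respect to $\xi_1,\ldots,\xi_{t-1},Z'_1,\ldots,Z'_t$ and $\mathcal H_{t+1}$. By (i) it is independent of $\xi_t$. So $(X',\bar X)$ satisfies (B) at these dates, and at the other dates (B) is trivial.

Exercise at the dates $2,\ldots,k$ is never optimal, because the final payoff exceeds $1/4$. Hence, for $1\le t\le k$,
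$$q_t(X_t)=\tfrac12+\kappa\,\mathbf E\{Y|\mathcal G_t\},\qquad q'_t(X'_t)=\tfrac12+\kappa\,\mathbf E\{Y|\mathcal G'_t\},$$
and $q_t(x)=q'_t(x)=x$ for $k<t<T$. To check the Lipschitz condition, compare two outcomes in one of the models.

- If they have the same $j_t$, as is always the case for $t=1$, then by (8) the continuation values differ by at most $\kappa$ times the difference of the values of $\Lambda_t$.
- If their values of $j_t$ differ by $\nu\ge1$, then the values of $\Lambda_t$ differ by at least $\nu/(64m)-2\delta\ge\nu/(128m)$. The continuation values differ by at most $\kappa(\alpha\nu+2\delta)\le\nu/(128m)$.

By the choice of $\eta$, the difference of the values of $\Lambda_t$ is at most twice the difference of the states. So $q_t$ and $q_t'$ are $2$-Lipschitz.

*Step 5: the prices.* We have $\lambda:=R_1=(\cos\alpha)^k\ge1-\pi^2/32\ge2/3$. At date 1,
$$X_1=\tfrac12+\lambda N+\eta_1,\quad q_1(X_1)=\tfrac12+\kappa\lambda N,\qquad X'_1=\tfrac12+\lambda N'+\eta'_1,\quad q'_1(X'_1)=\tfrac12,$$
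where $N'=\operatorname{Im}\Pi_1'$ is distributed as $N$. Therefore
$$V_0\le\tfrac12+\lambda(1-\kappa)\mathbf EN^++\eta,\qquad V'_0\ge\tfrac12+\lambda\mathbf EN^+ .$$
By (7), $V_0'-V_0\ge\kappa\delta/1200$. Since $\delta\ge\rho_B/768$, the proof is complete. □

### 5.4 Proofs of Theorem 2 and Corollary 1

Put $v_t=\max\{f_t,q_t\}\in\mathcal L(L)$, $u_t=v_t-f_t\in\mathcal L(2L)$ and $\Delta=\max_t\|X_t-\bar X_t\|$. Note that $u_T=0$.

Assume first (C), and take $\zeta$ independent of $(X,\bar X)$. Consider the filtration generated by $\zeta$ and $(X_s,\bar X_s)_{s\le t}$. With respect to it, $v_t(X_t)$ is a supermartingale starting at $V_0$, and it is a martingale up to $\tau^*=\min\{t:u_t(X_t)=0\}$. Furthermore $\bar\tau=\tau(\bar X)$ is a stopping time. Write $\bar y=y(r^*(\bar X))$, so that $\mathbf E\bar y=\mathbf E\Phi_g(\bar X)$.

For every $g\in\mathcal N$, (4) gives $\bar y\le v_{\bar\tau}(X_{\bar\tau})+L\Delta+7\delta$. Hence $\mathbf E\bar y\le V_0+L\epsilon+7\delta$.

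Now choose $g\in\mathcal N$ with $\|g_t-u_t\|_\infty\le\delta$ for all $t$. Then (4) gives
$$\bar y\ge f_{\bar\tau}(\bar X_{\bar\tau})+g_{\bar\tau}(\bar X_{\bar\tau})-7\delta\ge v_{\bar\tau}(X_{\bar\tau})-L\Delta-8\delta .$$
If $2L\Delta\le\delta$, then $g_{\tau^*}(\bar X_{\tau^*})\le2\delta$, and so $\bar\tau\le\tau^*$ by (4). Since $0\le v_t\le1$,
$$\mathbf Ev_{\bar\tau}(X_{\bar\tau})\ge\mathbf Ev_{\bar\tau\wedge\tau^*}(X_{\bar\tau\wedge\tau^*})-\mathbf P\{2L\Delta>\delta\}\ge V_0-4L^2\epsilon^2/\delta^2 .$$
Altogether, under (C),
$$\Big|\max_{g\in\mathcal N}\mathbf E\Phi_g(\bar X)-V_0\Big|\le8\delta+L\epsilon+4L^2\epsilon^2/\delta^2 .$$

The same argument for the pair $(X,X)$, where $\Delta=0$, yields
$$\Big|\max_{g\in\mathcal N}\mathbf E\Phi_g(X)-V_0\Big|\le8\delta .\tag{9}$$
For an arbitrary model, (9) and Lemma 2 imply
$$\Big|\max_{g\in\mathcal N}\mathbf E\Phi_g(\bar X)-V_0\Big|\le8\delta+5L\epsilon/\delta .$$
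Finally $0\le\Phi_g\le1$, so Hoeffding's maximal inequality gives
$$\mathbf E\Big|\tilde V_{0,n}-\max_{g\in\mathcal N}\mathbf E\Phi_g(\bar X)\Big|\le\sqrt{\log(2|\mathcal N|)/(2n)}\le s_n .$$
This proves Theorem 2.

For Corollary 1 put $W=\mathbf E\max_t\|X_t-X'_t\|$. We may assume $0<LW\le1$. Applying (9) to both processes and using Lemma 2, we get $|V_0-V'_0|\le16\delta+5LW/\delta$. Take $\delta=\sqrt{LW}/2$. □

### 5.5 Proofs of Theorem 3 and Corollary 2

Under (B) we have $\mathbf E\{Y_t|X_t,\bar X_t\}=q_t(X_t)$, which implies (5). Theorem 3 now follows from Lemma 3 and $|\hat V_{0,n}-V_0|\le|\hat q_{n,0}(x_0)-q_0(x_0)|$.

The limit in Corollary 2 exists by monotonicity in $n$, and the lower bound is Theorem 1. Theorem 3, with spaces satisfying (3), gives $R_C\le R_B\le\sqrt{3T}L\epsilon$. If $L\epsilon\le1$, then Theorem 2 with $\delta=\sqrt{L\epsilon}$ and with $\delta=(L\epsilon)^{2/3}$ gives
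$$R_B\le R_A\le13\sqrt{L\epsilon},\qquad R_C\le13(L\epsilon)^{2/3}.$$
For $L\epsilon>1$ these two bounds are trivial. □

### 5.6 Proof of Theorem 4

Let $K$ be the transition kernel of the simple random walk on $\{0,h,\ldots,2mh\}$ which moves from either end point to its neighbour. For $t\ge1$ the conditional law of $X_t$ given $\bar X_t$ is $K(\bar X_t,\cdot)$. That of $\bar X_{t+1}$ given $(X_t,\bar X_t)$ is $K(X_t,\cdot)$.

Let $X'$ be the Markov chain with $X_0'=0$, with $X_1'$ distributed as $\bar X_1$, and with kernel $K^2$ afterwards. Then $(X'_t,X'_{t+1})$ and $(\bar X_t,\bar X_{t+1})$ have the same law for every $t$. Let $q'_t$ and $V_0'$ be the continuation values and the price for $X'$.

If two walks start at even multiples of $h$ and use the same signs, their distance never increases. So $K^2$ preserves $1$-Lipschitz functions on these points, and by backward induction the $q'_t$ have versions in $\mathcal L(1)$. Since the laws of adjacent pairs agree, (5) holds for the pair $(\bar X,\bar X)$ and the functions $q_t'$. Lemma 3 with $\epsilon_0=0$ and (3) show that $\hat V_{0,n}\to V'_0$ in $L_2$.

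It remains to bound $V_0'$ from below. From $jh$ the walk $K$ needs on average $(2m)^2-j^2$ steps to reach $2mh$. So $X'$ needs on average at most $2m^2$ steps after date 1. If $m\ge2$, then $T-1\ge8m^2$, and by Markov's inequality $X'$ visits $2mh$ by date $T$ with probability at least $3/4$. If $m=1$, the same is true because $X_1'$ and $X_2'$ are independent and uniform on $\{0,2h\}$.

Exercising at the first visit gives $V'_0\ge\frac32mh$. As $m\ge\sqrt T/8$,
$$V'_0-V_0\ge\tfrac12mh=\tfrac12\min\{m\epsilon,\tfrac12\}\ge\tfrac1{16}\min\{\sqrt T\epsilon,1\}.\qquad\square$$

## References

[1] Acciaio, B., Eckstein, S., and Hou, S. (2024). *Time-causal VAE: Robust financial time series generator.* arXiv:2411.02947.

[2] Acciaio, B., Hou, S., and Pammer, G. (2025). *Estimating causal distances with non-causal ones.* arXiv:2506.22421.

[3] Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., and Eder, M. (2020). *All adapted topologies are equal.* Probability Theory and Related Fields **178**, pp. 1125-1172.

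[4] Bayer, C., Belomestny, D., Hager, P., Pigato, P., and Schoenmakers, J. (2021). *Randomized optimal stopping algorithms and their convergence analysis.* SIAM Journal on Financial Mathematics **12**, pp. 1201-1225.

[5] Blanchet, J., Larsson, M., Park, J., and Wiesel, J. (2024). *Bounding adapted Wasserstein metrics.* arXiv:2407.21492.

[6] Dwork, C., and Roth, A. (2014). *The algorithmic foundations of differential privacy.* Foundations and Trends in Theoretical Computer Science **9**, pp. 211-407.

[7] Egloff, D. (2005). *Monte Carlo algorithms for optimal stopping and statistical learning.* Annals of Applied Probability **15**, pp. 1396-1432.

[8] Fromkorth, A., and Kohler, M. (2011). *Analysis of least squares regression estimates in case of additional errors in the variables.* Journal of Statistical Planning and Inference **141**, pp. 172-188.

[9] Fromkorth, A., and Kohler, M. (2012). *On the consistency of regression based Monte Carlo methods for pricing Bermudan options in case of estimated financial models.* Preprint, Technische Universität Darmstadt.

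[10] Kolmogorov, A.N., and Tikhomirov, V.M. (1961). *ε-entropy and ε-capacity of sets in functional spaces.* American Mathematical Society Translations (2) **17**, pp. 277-364.

[11] Longstaff, F.A., and Schwartz, E.S. (2001). *Valuing American options by simulation: a simple least-squares approach.* Review of Financial Studies **14**, pp. 113-147.

[12] Tsitsiklis, J.N., and Van Roy, B. (1999). *Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives.* IEEE Transactions on Automatic Control **44**, pp. 1840-1851.

[13] van der Vaart, A.W., and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer.
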